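\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Shrink}{\textsc{Shrink}}
\renewcommand{\paragraph}[1]{\par\vspace{2mm}\noindent\textbf{#1}}

\begin{document}

\title{An Elementary Proof of the Optimal Regret Bound\\ for Private Stochastic MAB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{SS19} proved that the stochastic multi-armed bandit problem has an $\eps$-differentially private algorithm with regret $O\big(\sum_{a:\Delta_a>0}\log(T)/\Delta_a+K\log(T)/\eps\big)$, matching the known lower bounds. We give a short proof from first principles. Our algorithm keeps an interval for the mean of each arm. It pulls the arm whose interval reaches highest, and then tosses one biased coin to decide which end of that interval to cut off. A single use of $e^x\le 1+x+x^2$ replaces Hoeffding's inequality, the Laplace tail bound and the confidence radius built from the two. Privacy follows directly from the definition. We also recover the high-probability bound on the number of pulls and the minimax bound of Sajed and Sheffet.
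\end{abstract}

\section{Introduction}

In the \emph{stochastic multi-armed bandit} (MAB) problem, a learner pulls one of $K$ arms in each of $T$ timesteps and sees a random reward in $[0,1]$. Each pull of arm $a$ costs $\Delta_a$, the amount by which its mean falls short of the best mean. When rewards are the responses of individuals, later pulls may disclose earlier responses. Differential privacy \citep{DMNS06} limits this disclosure, and one would like to know how much regret it costs.

Without privacy, regret of order $\sum_a\log(T)/\Delta_a$ is necessary in general \citep{LR85} and is attained by the UCB algorithm \citep{ACF02}. \citet{ShS18} showed that $\eps$-differential privacy ($\eps$-DP) also forces regret $\Omega(K\log(T)/\eps)$. The first private versions of UCB \citep{MT15} exceed these bounds by powers of $\log T$. The main theorem of \citet{SS19} closes the gap: there is an $\eps$-DP algorithm with expected regret
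\begin{equation}\label{eq:main}
O\bigg(\sum_{a:\Delta_a>0}\frac{\log T}{\Delta_a}+\frac{K\log T}{\eps}\bigg).
\end{equation}

Their algorithm runs Successive Elimination \citep{EMM02} on geometrically growing batches and uses each batch only once. The bound was proved again for variants of UCB by \citet{HHMH21} and \citet{AB22}, and for a distributed elimination algorithm by \citet{CZ22}. All of these proofs follow one route. They add continuous or discrete Laplace noise to the mean of a batch of size $n$, bound the sampling error and the noise by two tail inequalities, and obtain a confidence radius of the form $\sqrt{\ell/n}+\ell/(\eps n)$, with $\ell$ logarithmic. They then match batch sizes to gaps through this radius. The same route appears in recent work \citep{CZWT26}. \citet{AWH25} treat the two errors jointly, through a new concentration inequality, and obtain asymptotically sharp constants for Bernoulli rewards.

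\paragraph{Our Contribution and Organization.}
We prove \eqref{eq:main} without noisy means or confidence radii. Each batch yields one bit, which says whether the arm's mean seems to lie above or below the midpoint of its current interval. The odds of this bit are $e^{\eta S}$, where $S$ is the sum of the rewards measured from the midpoint. Thus the probability of a wrong answer is at most an exponential moment, and the one parameter $\eta$ controls both privacy and accuracy. Privacy requires $\eta\le\eps$, and accuracy on an interval of length $d$ requires $\eta\le d/8$. These two constraints give the two terms of \eqref{eq:main}.

After the definitions in Section~\ref{sec:prelim}, we analyze this coin in Section~\ref{sec:shrink} and the bandit algorithm in Section~\ref{sec:mab}. The algorithm differs from that of Sajed and Sheffet, and we prove for it all four guarantees of their Section~4: privacy, the high-probability bound on pulls, the bound \eqref{eq:main} and the minimax bound. They hold for every $\eps>0$, every $T\ge K$ and all reward distributions on $[0,1]$. No result from the literature is used in the proofs. Their results on stopping rules are not needed, and we do not revisit them.

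\paragraph{Discussion.}
The ingredients all have precedents. Using fresh batches of geometrically growing size is the idea of \citet{SS19}. Giving each arm its own schedule and selecting optimistically follows \citet{HHMH21} and \citet{AB22}, whose algorithms are the closest to ours. The coin is the two-outcome exponential mechanism \citep{McT07}, and \citet{CKMSU19} use such a coin to test simple hypotheses. Cutting a quarter off an interval after a noisy comparison is a standard step in noisy search \citep[see][]{AFHKR11}. Bandits with one-bit updates have been studied under communication constraints \citep{VSS20,MHP22}. The passage from pull counts to regret is textbook material \citep{Sli19}.

What is new, to our knowledge, is the observation that this coin and this search together can replace the entire estimation step of the earlier proofs. The only probabilistic estimates left are a union bound and the one-line Chernoff-type calculation \eqref{eq:moment}. We claim no improvement in the order of the regret or in the best known constants.

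\section{Preliminaries}\label{sec:prelim}

\paragraph{Stochastic MAB.}
There are $K\ge2$ arms and a horizon $T\ge K$. A \emph{stream} is a sequence $x_1,\dots,x_T\in[0,1]^K$, and pulling arm $a$ at timestep $t$ reveals $x_{t,a}$. For regret bounds the vectors $x_t$ are i.i.d., and $\mu_a=\E[x_{t,a}]$. Let $a^*$ be any arm of highest mean, let $\Delta_a=\mu_{a^*}-\mu_a$, and let $N_a$ be the number of pulls of arm $a$. The \emph{expected regret} is $\E\big[\sum_a\Delta_aN_a\big]$.

\paragraph{Differential Privacy.}
For privacy the stream is arbitrary. Two streams are \emph{neighbors} if they differ in only one timestep. An algorithm is $\eps$-DP if replacing a stream by a neighbor multiplies the probability of any set of action sequences by at most $e^\eps$.

\paragraph{Additional Notation and Facts.}
Logarithms are natural, and $\max I$ is the right endpoint of a closed interval $I$. We use $1+x\le e^x$ for all $x$, and $e^x\le1+x+x^2$ for $|x|\le1$.

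\section{Differentially Private Interval Shrinking}\label{sec:shrink}

Suppose that an interval $I\subseteq[0,1]$ contains an unknown mean. Algorithm~\ref{alg:shrink} keeps either the upper or the lower three quarters of $I$. If the mean is near the midpoint then both choices are correct, and otherwise the samples show which choice to make.

\begin{algorithm}[ht]
\caption{$\Shrink(I,\ell)$, for an interval $I$ with midpoint $c$ and length $d>0$, and $\ell>0$}
\label{alg:shrink}
\begin{algorithmic}[1]
\STATE Set $\eta\gets\min\{\eps,\,d/8\}$ and $n\gets\lceil 8\ell/(\eta d)\rceil$.
\STATE Take samples $X_1,\dots,X_n\in[0,1]$ and set $S\gets\sum_{i=1}^n(X_i-c)$.
\STATE With probability $1/(1+e^{-\eta S})$, \textbf{return} $I^+=[c-d/4,\;c+d/2]$.
\STATE Otherwise, that is with probability $1/(1+e^{\eta S})$, \textbf{return} $I^-=[c-d/2,\;c+d/4]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shrink}
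\emph{(i)} Changing one sample multiplies the probability of each output of Algorithm~\ref{alg:shrink} by at most $e^\eps$.
\emph{(ii)} If the samples are i.i.d.\ with mean $\mu\in I$, then the output contains $\mu$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
(i) The sum $S$ moves by at most $1$, so $1+e^{\pm\eta S}$ changes by a factor of at most $e^\eta\le e^\eps$.

(ii) If $|\mu-c|\le d/4$, both outputs contain $\mu$. If $\mu<c-d/4$, only $I^+$ misses $\mu$, and
\begin{equation}\label{eq:moment}
\Pr[I^+]\le\E\big[e^{\eta S}\big]=\Big(\E\big[e^{\eta(X_1-c)}\big]\Big)^n
\le\Big(1-\frac{\eta d}4+\eta^2\Big)^n\le e^{-n\eta d/8}\le e^{-\ell}.
\end{equation}
The second inequality is $e^x\le1+x+x^2$ with $|X_1-c|\le1$, and the third uses $\eta\le d/8$. The case $\mu>c+d/4$ is the same with $I^-$ and $-S$.
\end{proof}

\section{A Simple Optimal Private MAB Algorithm}\label{sec:mab}

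Algorithm~\ref{alg:mab} repeatedly shrinks the interval that reaches highest. Given a confidence parameter $\beta\in(0,1)$, its $k$th call on any one arm uses
\[
\ell_k=\log(2Kk^2/\beta)>1 .
\]
It stops after $T$ pulls, so its last call may be left unfinished.

\begin{algorithm}[ht]
\caption{DP Optimistic Shrinking}
\label{alg:mab}
\begin{algorithmic}[1]
\STATE For every arm $a$, set $I_a\gets[0,1]$ and $k_a\gets0$.
\WHILE{fewer than $T$ pulls have been made}
\STATE Select the arm $a$ with the largest $\max I_a$, breaking ties by lowest index.
\STATE Set $k_a\gets k_a+1$.
\STATE Set $I_a\gets\Shrink(I_a,\ell_{k_a})$, taking each sample by a new pull of arm $a$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
For all $\eps>0$ and $\beta\in(0,1)$, the action sequence of Algorithm~\ref{alg:mab} satisfies $\eps$-DP.
\end{theorem}

\begin{proof}
Record the sign, $+$ or $-$, returned by each finished call. Whatever the stream, the signs so far determine the arm, the parameters and the timesteps of the next call. In particular the sign sequence determines the action sequence. The probability of a fixed sign sequence is a product with one factor per finished call, and each factor depends only on the rewards in that call's timesteps. Different calls use disjoint timesteps. So passing to a neighboring stream affects at most one factor, and by Lemma~\ref{lem:shrink}(i) multiplies it by at most $e^\eps$. Summing over sign sequences proves the claim.
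\end{proof}

The regret bounds rest on one observation: an arm is selected only while its interval is at least as long as its gap. From here on, $k_a$ denotes the final value of the counter.

\begin{lemma}\label{lem:pulls}
With probability at least $1-\beta$, every arm $a$ with $\Delta_a>0$ and $N_a>0$ satisfies
\[
k_a\le1+\log_{4/3}(1/\Delta_a)
\qquad\text{and}\qquad
N_a\le36\,\ell_{k_a}\max\Big\{\frac8{\Delta_a^2},\,\frac1{\eps\Delta_a}\Big\}.
\]
In particular, $N_a=O\Big(\big(\log\frac K\beta+\log\log\frac4{\Delta_a}\big)\big(\frac1{\Delta_a^2}+\frac1{\eps\Delta_a}\big)\Big)$, whatever the horizon.
\end{lemma}

\begin{proof}
Say that a call \emph{errs} if its input contains the arm's mean and it returns an interval that does not. Given the past, the samples of a call are i.i.d. By Lemma~\ref{lem:shrink}(ii), the probability that some call errs is therefore at most $K\sum_{k\ge1}e^{-\ell_k}=\frac\beta2\sum_{k\ge1}k^{-2}\le\beta$.

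Suppose that no call errs, so that every interval always contains its arm's mean. Whenever $a$ is selected,
\[
\mu_a\le\mu_{a^*}\le\max I_{a^*}\le\max I_a .
\]
Hence $I_a$ contains both $\mu_a$ and $\mu_{a^*}$, and its length is $d\ge\Delta_a$. The $k$th call on $a$ has $d=(3/4)^{k-1}$, which gives the bound on $k_a$. Every call on $a$ has $\eta\ge\min\{\eps,\Delta_a/8\}$ and makes at most $9\ell_{k_a}/(\eta d)$ pulls. Summed over these calls from last to first, the values $1/d$ total at most $\frac1{\Delta_a}\sum_{j\ge0}(3/4)^j=4/\Delta_a$. This gives the bound on $N_a$.
\end{proof}

\begin{theorem}\label{thm:regret}
With $\beta=1/T$, Algorithm~\ref{alg:mab} has expected regret at most
\[
1+\sum_{a:\Delta_a>0}\Big(\frac{1440\log T}{\Delta_a}+\frac{180\log T}{\eps}\Big).
\]
\end{theorem}

\begin{proof}
Regret never exceeds $T$, so the failure event of Lemma~\ref{lem:pulls} contributes at most $\beta T=1$. Since $k_a\le T$ and $2\le K\le T$, every pulled arm has $\ell_{k_a}\le\log(2T^4)\le5\log T$. Outside the failure event, every arm with $\Delta_a>0$ thus satisfies
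\begin{equation}\label{eq:perarm}
\Delta_aN_a\le\max\Big\{\frac{1440\log T}{\Delta_a},\;\frac{180\log T}{\eps}\Big\}.
\end{equation}
Summing over the arms completes the proof.
\end{proof}

Theorems~\ref{thm:privacy} and~\ref{thm:regret} together establish \eqref{eq:main}.

\paragraph{Minimax Regret Bound.}
Inequality \eqref{eq:perarm} also gives a bound that does not involve the gaps.

\begin{theorem}\label{thm:minimax}
With $\beta=1/T$, Algorithm~\ref{alg:mab} has expected regret at most
\[
1+38\sqrt{KT\log T}+\frac{180K\log T}{\eps}.
\]
\end{theorem}

\begin{proof}
If the first term in \eqref{eq:perarm} is the larger, multiplying by $\Delta_aN_a$ gives $(\Delta_aN_a)^2\le1440N_a\log T$. So in either case $\Delta_aN_a\le38\sqrt{N_a\log T}+180\log(T)/\eps$. By Cauchy--Schwarz, $\sum_a\sqrt{N_a}\le\sqrt{KT}$. The failure event again adds at most $1$.
\end{proof}

\paragraph{Unknown Horizon.}
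If $T$ is unknown, use the standard squaring trick: run the algorithm afresh with horizons $T_i=K^{2^i}$ and $\beta=1/T_i$, for $i=0,1,\dots$. The proof of Theorem~\ref{thm:privacy} is unchanged. Every run that starts has $T_i\le T^2$ and makes at most $T$ pulls, and $\log T_i$ doubles from run to run. Summing over the runs, both regret bounds hold up to constant factors.

\paragraph{Discussion.}
The proof works equally well for Successive Elimination. Shrink all remaining arms in turn, and after each sweep discard every arm whose interval lies strictly to the left of the interval of another remaining arm. The signs still determine the actions, so privacy holds as before. If no call errs, then $a^*$ is never discarded, and the interval of each surviving arm $a$ meets $I_{a^*}$. Both intervals have the same length $d$, so $d\ge\Delta_a/2$. Lemma~\ref{lem:pulls} then holds with $\Delta_a/2$ in place of $\Delta_a$. If the best arm is unique and this variant is run until one arm remains, it identifies the best arm with probability at least $1-\beta$.

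\section{Future Directions}

Reducing a batch to one bit costs only a constant factor in regret, but our constants are large, and we make no claim about practical performance. We do not know whether one bit per batch is enough to approach the sharp constants of \citet{AWH25}. It would also be interesting to see whether the same coin shortens the analysis of private linear bandits, where the interval would become a convex set of parameters and each bit would cut off part of it.

\end{document}
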